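# A SHORT PROOF OF WEISS'S THEOREM ON THE SMALLEST ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sample of size $n$ is drawn from a density which vanishes to the left of $\theta$ and equals $c(x-\theta)^\alpha[1+O((x-\theta)^\gamma)]$ as $x\downarrow\theta$, where $c>0$, $\alpha>-1$, $\gamma>0$. Weiss showed that if $k$ grows more slowly than every positive power of $n$, then the $k$ smallest observations, suitably transformed, are asymptotically equivalent in total variation to partial sums of exponential variables. We derive this, with an error bound, from one inequality between densities that holds on the whole sample space.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from a probability density $f$ of the form

$$f(x)=0\ \text{ for } x<\theta,\qquad f(x)=c(x-\theta)^\alpha[1+r(x-\theta)]\ \text{ for } x>\theta. \tag{1.1}$$

Here $c>0$, $\alpha>-1$, and there are positive constants $K,\gamma,\Delta$ such that $|r(y)|\le Ky^\gamma$ for $0<y\le\Delta$. Nothing more is assumed about $r$. The main theorem of Weiss [1]\* says that the joint law of a slowly increasing number of the smallest observations is asymptotically free of $r$.

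Weiss splits the logarithm of a ratio of densities into four terms and uses expansions and the central limit theorem to show that the sum tends to zero in probability. He then finishes with an argument from [2]. Later work gives rates; see Falk [3] and Reiss [4, Section 5.5]. Reiss's bound has order $k/n+k^{1/2}(k/n)^{\gamma/(\alpha+1)}$, which is sharper than ours and is not reproved here. It rests on truncated Kullback–Leibler integrals and a separate approximation for the case without a remainder term. One can also choose a threshold and approximate the observations beyond it by a Poisson process, as in [5].

We start from the same ratio as Weiss, but bound it only from below. Estimating total variation from one side of a density ratio is a known device, used by Freedman [6] and developed by Dümbgen, Samworth and Wellner [7]. The observation that shortens the present proof is that the lower bounds we need near the endpoint remain true everywhere, simply because densities and probabilities are nonnegative. They can therefore be multiplied and integrated directly. No logarithm, threshold, exceptional event, or limit theorem is needed.

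\* The journal issue containing [1] consists of thirteen separate articles, the first of which states no theorem. This note treats the theorem in Weiss's article only.

## 2. THE LIMITING LAW OF THE SMALLEST OBSERVATIONS

Write $Y_1\le\cdots\le Y_n$ for the ordered sample, and let $1\le k\le n$. The increasing substitution $v=\frac{c}{\alpha+1}(x-\theta)^{\alpha+1}$, for which $dv=c(x-\theta)^\alpha dx$, turns $f$ into the density

$$p(v)=1+r\left(\{(\alpha+1)v/c\}^{1/(\alpha+1)}\right),\qquad v>0.$$

Put $S(v)=1-\int_0^v p(t)\,dt$. The variables $Q_i=\frac{cn}{\alpha+1}(Y_i-\theta)^{\alpha+1}$ are $n$ times the order statistics of a sample from $p$. By the usual formula for order statistics, $(Q_1,\ldots,Q_k)$ has density

$$g(z)=\prod_{i=1}^k\left(1-\frac{i-1}{n}\right)\cdot\prod_{i=1}^k p(z_i/n)\cdot S(z_k/n)^{n-k}$$

on the cone $0<z_1<\cdots<z_k$.

Let $Z_i$ be the sum of the first $i$ terms of a sequence of independent exponential variables with mean one. Then $(Z_1,\ldots,Z_k)$ has density $h(z)=e^{-z_k}$ on the same cone, and $Z_k$ has mean and variance $k$. Both $g$ and $h$ vanish off the cone. Finally, set $\beta=\min\{1,\gamma/(\alpha+1)\}$.

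**THEOREM:** *Under the assumptions following (1.1), there is a constant $D$, depending only on $c,\alpha,K,\gamma,\Delta$, such that for all $1\le k\le n$ and all Lebesgue measurable $G\subset\mathbb R^k$,*

$$\left|\int_G g-\int_G h\right|\le Dk(k/n)^\beta. \tag{2.1}$$

*In particular (Weiss's theorem), if $k=k(n)$ satisfies $k(n)/n^\delta\to0$ for every $\delta>0$, then the left side tends to zero for every sequence of measurable sets $G=G_n$.*

**PROOF:** As $v\downarrow0$ we have $p(v)=1+O(v^\beta)$, and hence $S(v)=1-v+O(v^{1+\beta})$. Since $\beta\le1$, this gives $e^vS(v)=1+O(v^{1+\beta})$. So for some $C>0$,

$$p(v)\ge1-Cv^\beta,\qquad e^vS(v)\ge1-Cv^{1+\beta} \tag{2.2}$$

on an interval $(0,v_0]$. Increase $C$ until both right sides are negative for $v>v_0$. The left sides are nonnegative, so **(2.2) now holds for every $v>0$**. The choices of $v_0$ and $C$ depend only on $c,\alpha,K,\gamma,\Delta$.

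We use Weierstrass's product inequality: if $a_j,b_j\ge0$ and $a_j\ge1-b_j$, then $\prod a_j\ge1-\sum b_j$. (This is trivial if some $b_j>1$. Otherwise it follows by induction from $(1-s)(1-t)\ge1-s-t$ for $s,t\ge0$.)

Take any $z$ in the cone and put $w=z_k/n$. Using first $S\le1$, and then the product inequality with (2.2) and $z_i/n\le w$, we get

$$\frac{g(z)}{h(z)}\ \ge\ \prod_{i=1}^k\left(1-\frac{i-1}{n}\right)\cdot\prod_{i=1}^k p(z_i/n)\cdot\big[e^wS(w)\big]^n\ \ge\ 1-\frac{k^2}{n}-C(k+z_k)w^\beta. \tag{2.3}$$

Since $t^\beta\le1+t$ for $t\ge0$, we have $w^\beta\le(k/n)^\beta(k+z_k)/k$. Multiplying (2.3) by $h$ and integrating therefore gives

$$\int_G(h-g)\ \le\ \frac{k^2}{n}+C\left(\frac kn\right)^\beta\frac{E(k+Z_k)^2}{k}\ \le\ (1+5C)\,k\left(\frac kn\right)^\beta,$$

because $E(k+Z_k)^2=4k^2+k$ and $k/n\le(k/n)^\beta$. Replacing $G$ by its complement changes the sign of the left side, and (2.1) follows.

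For the last assertion, note that $k(k/n)^\beta=(k/n^\delta)^{1+\beta}$ with $\delta=\beta/(1+\beta)$. ∎

## 3. CONSEQUENCES FOR INFERENCE

Undoing the substitution, define

$$Y_i^*=\theta+\left[\frac{(\alpha+1)Z_i}{cn}\right]^{1/(\alpha+1)},\qquad i=1,\ldots,k.$$

The law of these variables does not involve $r$. By (2.1), any rejection or coverage probability of a procedure based on $Y_1,\ldots,Y_k$ is within $Dk(k/n)^\beta$ of the value computed from $Y_1^*,\ldots,Y_k^*$. This holds uniformly over all $r$ admitted by the same $K,\gamma,\Delta$.

When $\beta$ is unknown, Weiss's growth condition makes this error tend to zero whatever the value of $\beta$. Consistency of an estimator, such as those proposed in [1, Section 3], may then be checked on the starred variables alone. When it is known that $\beta\ge\beta_0>0$, the same is true for any sequence $k(n)=o\big(n^{\beta_0/(1+\beta_0)}\big)$.
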